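\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Energy-entropy inequalities at a fixed level:\\
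sharp rates for learning noncommuting spin chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hierarchy of energy-entropy balance (EEB) inequalities turns thermal expectation values into certified intervals for the coefficients of a Hamiltonian. Artymowicz, Fawzi, Fawzi and Scalet proved that a level independent of the system size suffices for commuting Hamiltonians. We ask what a fixed level achieves without commutativity, for translation-invariant nearest-neighbour Hamiltonians on a ring of $n$ qubits at any fixed positive temperature. For the XYZ chain with nonzero couplings and a field along the $z$ axis, the certified interval for the inverse temperature shrinks to a point as $n\to\infty$ exactly when the chain is integrable. With exact data and at every level $\ell\ge2$, its length is bounded below in the nonintegrable case and is $\Theta(n^{-2})$ at zero field. For the zero-field XX chain it is $\Theta(n^{-2\ell})$. For the Heisenberg and fully anisotropic chains at zero field, level two certifies all coefficients to accuracy $O(n^{-2})$, even with inverse-polynomial noise. The proofs rest on a two-sided comparison, valid for every translation-invariant nearest-neighbour chain, between the slack of the EEB inequality and a quadratic form built from finitely many commutators.
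\end{abstract}

\section{Introduction}
Suppose that a Hamiltonian is known to have the form
\begin{equation}
h=\sum_{\alpha=1}^m\lambda_\alpha E_\alpha ,
\end{equation}
and that the coefficients are to be recovered from expectation values in the state $\rho=e^{-h}/\Tr[e^{-h}]$. Artymowicz, Fawzi, Fawzi and Scalet \cite{AFFS24} gave a semidefinite program, their Algorithm~A, which returns an interval guaranteed to contain any chosen linear function of $\lambda$. It imposes the matrix energy-entropy balance (EEB) inequality on a space of local operators, whose size is set by a level $\ell$. For commuting $h$ they proved that, at a level independent of the system size, the length of the interval is at most proportional to the noise. The algorithm is most attractive at such a fixed level, where it uses only observables of bounded weight and matrices of dimension $O(m)$. This raises the question of how much of the guarantee survives without commutativity.

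The difficulty lies in the overall scale of $h$, that is, in the inverse temperature. The linear part of the constraint forces a candidate Hamiltonian to commute with $\rho$, and this often determines $h$ up to a factor. The factor has to come from the semidefinite part.

\paragraph{Overview of the results}
We study translation-invariant nearest-neighbour Hamiltonians on a ring of $n$ qubits. Let $\delta_\ell(n)$ be the length of the interval of those $s$ for which $(1+s)h$ passes the level-$\ell$ constraint with exact data. The interval that Algorithm~A returns for $\lambda_\alpha$ then has length at least $|\lambda_\alpha|\delta_\ell(n)$. Our main example is
\begin{equation}\label{eq:xyz}
h=\sum_x\big(J_1X_xX_{x+1}+J_2Y_xY_{x+1}+J_3Z_xZ_{x+1}+\eta Z_x\big).
\end{equation}
When $J_1J_2J_3\ne0$, this chain is integrable, in the sense of having local conserved charges of unbounded length, precisely if $\eta(J_1-J_2)=0$ \cite{Lus76,Shi19}.

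\begin{theorem}[Informal version of Theorems~\ref{thm:xyz} and~\ref{thm:algo}]
Fix the coefficients in \eqref{eq:xyz} and a level $\ell\ge2$, and let $n\to\infty$.
\begin{enumerate}[i)]
\item Let $J_1J_2J_3\ne0$. If the chain is not integrable, then $\delta_\ell(n)$ is bounded away from zero. If it is integrable, then $\delta_\ell(n)=O(n^{-2})$. At zero field, $\delta_\ell(n)=\Theta(n^{-2})$.
\item For the XX chain, $J_1=J_2\ne0$ and $J_3=\eta=0$, we have $\delta_\ell(n)=\Theta(n^{-2\ell})$.
\item Let $\eta=0$, and let the couplings be nonzero and either all equal or distinct in absolute value. Then Algorithm~A, run with the full nearest-neighbour ansatz and sufficiently small inverse-polynomial noise, certifies every coefficient to accuracy $O(n^{-2})$.
\end{enumerate}
\end{theorem}

A fixed level therefore does learn some interacting noncommuting Hamiltonians, including the Heisenberg chain, at every temperature and with an accuracy that improves with the system size. For these Hamiltonians no higher fixed level improves on the exponent reached at level two. In the fully anisotropic case an arbitrarily weak field destroys convergence at every fixed level.

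Theorem~\ref{thm:general} treats arbitrary translation-invariant nearest-neighbour chains. It shows that the exact convergence found in the commuting case requires a local ladder operator, and that convergence which is not eventually exact cannot be faster than every inverse power of $n$.

The mechanism behind the rate $n^{-2}$ is the following. If the energy current is conserved, a wave of energy density with wavelength $n$ moves at frequencies of order $1/n$. Such a slow observable obeys the classical equipartition law up to relative corrections of order $n^{-2}$, and so it serves as a thermometer. The wave is spread over the whole ring, but it is a linear combination of two-site operators, so the matrix inequality sees it at level two. The matching lower bound comes from showing that no charge which is odd under time reversal has a conserved current of its own.

\paragraph{Related work}
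The EEB inequalities go back to Araki and Sewell \cite{AS77}. Their matrix form was used to bound thermal expectation values in \cite{FFS24} and to learn Hamiltonians in \cite{Art24}. The closest result to ours is the commuting convergence theorem of \cite{AFFS24}. We know of no earlier result on how a fixed level behaves as a function of the system size for noncommuting Hamiltonians.

Other algorithms learn general local Hamiltonians from observables whose size grows with the accuracy \cite{BLMT24,CAN25}. On chains, the maximum-entropy method of \cite{AAKS21} can be run efficiently \cite{Opt26}. Our lower bounds concern the certificates produced by the EEB hierarchy, and say nothing against these methods.

Several of our tools have earlier sources. Measuring the defect in the operator Jensen inequality by resolvents is an idea used by Carlen and Vershynina \cite{CV20}. The form $\cL$ below is the observability form of linear control theory \cite{Kal63}. The analysis of the longest Pauli strings in Lemma~\ref{lem:top} is the method of Shiraishi \cite{Shi19}, which we need at every momentum. The subleading coefficients that appear in the proof of Lemma~\ref{lem:current} are among those found by Nozawa and Fukai \cite{NF20}. The conservation of the energy current is classical \cite{Lus76,ZNP97}. For the XXZ chain, the failure of higher currents to be conserved is what one expects from the Bethe ansatz formula of \cite{BPP20}.

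\section{Framework and main results}\label{sec:main}
Let $\tau$ be the translation on a ring of $n$ qubits, and let
\[
h=\sum_x\tau^x(e),
\]
where $e$ is a traceless hermitian operator on sites $0,1$ that does not depend on $n$. The inverse temperature is absorbed into $e$. The ansatz $\{E_\alpha\}$ consists of all $m=12n$ nonidentity Pauli operators supported within two adjacent sites. In particular, the algorithm is not told that $h$ is translation invariant.

Throughout, $\ell\ge2$ is fixed and $n$ is sufficiently large. The letters $c,C$ denote positive constants that may depend on $e$ and $\ell$ but not on $n$, and may change from line to line. We write $\omega(a)=\Tr[\rho a]$ and $\tr$ for the normalized trace, and set
\[
\langle a|b\rangle=\omega(a^*b),\qquad \|a\|_\omega^2=\omega(a^*a),\qquad \|a\|_2^2=\tr(a^*a),\qquad a^\circ=a-\omega(a)1 .
\]

\subsection{The matrix EEB constraint on a ring}
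Let $\cA_r$ be the span of the nonidentity Pauli strings supported on at most $r$ consecutive sites. The perturbing operators of level $\ell$ in \cite{AFFS24} span $\cP=\C1\oplus\cA_{\ell+1}$. Let $Q$ be the projection onto $\cP$ that is orthogonal for $\langle\cdot|\cdot\rangle$. The map $Ha=[h,a]$ is selfadjoint for both the thermal and the tracial inner product, and the modular operator is $\Delta=e^{-H}$.

For a candidate $h'=\sum_\alpha\lambda'_\alpha E_\alpha$, define the operators $\bD=Q\Delta Q$, $\bH=QHQ$ and $\bH'=Q[h',\cdot\,]Q$ on $\cP$. The operators $\bD$ and $\bH'$ can be computed from expectation values. With exact data, Algorithm~A minimizes and maximizes a linear function of $\lambda'$ subject to
\begin{equation}\label{eq:eeb}
\bH'=\bH'^\dagger,\qquad \log\bD+\bH'\succeq0 .
\end{equation}

\begin{definition}
The \emph{slack} is $\bG=\log\bD+\bH\succeq0$. We write $\delta_\ell(n)$ for the length of the interval $\{s\in\R:\bG+s\bH\succeq0\}$.
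\end{definition}

Both $\bG$ and $\bH$ annihilate the identity, so this condition need only be tested on $\cA_{\ell+1}$.

With data of accuracy $\eps_0$, Algorithm~A uses a relaxation of \eqref{eq:eeb}. We need only the following consequence of \cite[Theorems 3 and 4, Proposition 1]{AFFS24}. If $\eps_0\le n^{-C}$, then $\lambda$ is feasible for the relaxation, and every feasible $\lambda'$ satisfies
\begin{equation}\label{eq:noisy}
\log\bD+\tfrac12(\bH'+\bH'^\dagger)\succeq-\mu,\qquad \tfrac12\|\bH'-\bH'^\dagger\|\le\mu,\qquad
\mu=n^C\big(1+\|\lambda'-\lambda\|_\infty\big)\eps_0 .
\end{equation}

\subsection{The leakage form}
Let $\Pi$ be the tracial orthogonal projection onto $\cA_{\ell+1}$, which deletes the Pauli strings that are too long. Split the restriction of $H$ to $\cA_{\ell+1}$ as $A+B$, where $A=\Pi H$ and $B=(1-\Pi)H$.

\begin{definition}
With $D=3\cdot4^\ell$, the \emph{leakage} of $a\in\cA_{\ell+1}$ is $\cL(a)=\sum_{j=0}^{D-1}\|BA^ja\|_2^2$.
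\end{definition}

This form involves neither the Gibbs state nor a logarithm. Nevertheless it determines the slack up to constants, as we prove in Section~\ref{sec:comparison}.

\begin{theorem}[Comparison of slack and leakage]\label{thm:comparison}
For all $a\in\cA_{\ell+1}$,
\[
c\,\cL(a)\le\ev{a}{\bG}\le C\,\cL(a).
\]
\end{theorem}

Translation invariance reduces $\cL$ to matrices of fixed size. Let $V_r$ be the span of the Pauli strings on $\mathbb Z$ whose leftmost nonidentity site is $0$ and whose length is at most $r$, with the norm $\|\cdot\|_2$. Put $V=\bigcup_rV_r$, and note that $\dim V_{\ell+1}=D$. The \emph{length} of a nonzero $v\in V$ is the greatest length of a string occurring in it, and the strings of that length form its \emph{top part}. For a local operator $v$ and $z^n=1$, let
\[
v_z=n^{-1/2}\sum_xz^x\tau^x(v).
\]
For $n>2r$ these maps identify $\cA_r$ isometrically with $\bigoplus_{z^n=1}V_r$. We have $Hv_z=(H(z)v)_z$, where $H(z):V_r\to V_{r+1}$ is a Laurent polynomial in $z$ that does not depend on $n$. The operators $A$ and $B$ have corresponding blocks $A(z)$ and $B(z)$, and $A(z)$ is hermitian for $|z|=1$. The blocks of $\cL$ are $\|\cW(z)v\|^2$, where
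\[
\cW(z)v=\big(B(z)A(z)^jv\big)_{0\le j<D}.
\]
The Cayley--Hamilton theorem gives $\|\cW(z)A(z)v\|\le C\|\cW(z)v\|$ for $|z|=1$, and therefore
\begin{equation}\label{eq:CH}
\cL(Aa)\le C\cL(a).
\end{equation}
A \emph{mode} at $z$, where $|z|=1$, is an eigenvector of $H(z)$ that lies in $V_{\ell+1}$. The space $\ker\cW(z)$ is the largest $H(z)$-invariant subspace of $V_{\ell+1}$, so it is the span of the modes at $z$.

\subsection{General chains}
A \emph{ladder operator} is a nonzero $a$ with $[h,a]=\nu a$ for some $\nu\neq0$. We call an operator \emph{even} or \emph{odd} if $a^\tp=a$ or $a^\tp=-a$, where the transpose is taken in the computational basis. If $e$ is a real matrix, then $H$ exchanges even and odd operators.

\begin{theorem}[A fixed level on a general chain]\label{thm:general}\leavevmode
\begin{enumerate}[i)]
\item We have $\delta_\ell(n)=0$ if and only if $\cP$ contains a ladder operator. Either this holds for all large $n$, or $\delta_\ell(n)\ge n^{-C}$ for infinitely many $n$.
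\item If $e$ is real and every mode is even, then $\delta_\ell(n)\ge c$.
\item If the energy current $i\sum_x[\tau^x(e),\tau^{x+1}(e)]$ is nonzero and commutes with $h$, then $\delta_\ell(n)\le Cn^{-2}$.
\end{enumerate}
\end{theorem}

\subsection{The XYZ chain}
\begin{theorem}[Rates for the inverse temperature]\label{thm:xyz}
Let $h$ be given by \eqref{eq:xyz}.
\begin{enumerate}[i)]
\item If $J_1J_2J_3\ne0$ and $\eta(J_1-J_2)\ne0$, then $\delta_\ell(n)\ge c$.
\item If $J_1J_2J_3\ne0$ and $\eta(J_1-J_2)=0$, then $\delta_\ell(n)\le Cn^{-2}$. If moreover $\eta=0$, then $\delta_\ell(n)\ge cn^{-2}$.
\item If $J_1=J_2\ne0$ and $J_3=\eta=0$, then $cn^{-2\ell}\le\delta_\ell(n)\le Cn^{-2\ell}$.
\end{enumerate}
\end{theorem}

The lower bound in ii) needs some restriction on the field. For $J_1=J_2=J_3$ and $\eta\ne0$, the sum $\sum_x(X_x+iY_x)$ is a ladder operator, and so $\delta_\ell(n)=0$.

\begin{theorem}[Guarantees and limits for Algorithm A]\label{thm:algo}
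Let $h$ be given by \eqref{eq:xyz}, with $\eta=0$ and $J_1J_2J_3\ne0$.
\begin{enumerate}[i)]
\item Suppose that $J_1=J_2=J_3$, or that $|J_1|,|J_2|,|J_3|$ are distinct. If $\eps_0\le n^{-C}$, then the interval returned for each coefficient contains the true value and has length at most $Cn^{-2}$. With exact data, the interval for each nonzero coefficient has length at least $cn^{-2}$.
\item Suppose that $J_1=J_2\ne\pm J_3$. With exact data, the interval returned for the coefficient of $Z_x$ has length at least $c$.
\end{enumerate}
\end{theorem}

In case ii), a fixed level asymptotically finds the temperature when the field is known to vanish, but it does not find the chemical potential of the conserved magnetization.

\section{Comparison proofs}\label{sec:comparison}
We begin with three lemmas on the thermal inner product. The first is proved in Appendix~\ref{app:norms}.

\begin{lemma}\label{lem:norms}
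Fix $r$ and $T$. For all $a\in\cA_r$ and all complex $t$ with $|t|\le T$,
\[
\|a^\circ\|_\omega\ge c\|a\|_2,\qquad \|e^{tH}a^\circ\|_\omega\le C\|a\|_2 ,
\]
where the constants also depend on $r$ and $T$.
\end{lemma}

Since $\omega(Ha)=0$, it follows that $\|Ha\|_\omega$ and $\|Ha\|_2$ are comparable for $a\in\cA_r$.

\begin{lemma}\label{lem:balanced}
Suppose that $a^*=\pm a$, or that $e$ is real and $a^\tp=\pm a$. Then
\[
0\le\ev{a}{H}=\ev{a}{H\tanh(H/2)}\le\tfrac12\|Ha\|_\omega^2 .
\]
\end{lemma}
\begin{proof}
Choose an eigenbasis of $h$, real in the second case, with energies $\epsilon_i$ and Gibbs weights $\rho_i$. Then $|a_{ij}|=|a_{ji}|$ and $\ev{a}{f(H)}=\sum_{i,j}\rho_j|a_{ij}|^2f(\epsilon_i-\epsilon_j)$. Symmetrize in $i$ and $j$, and use $\rho_j-\rho_i=(\rho_i+\rho_j)\tanh((\epsilon_i-\epsilon_j)/2)$.
\end{proof}

\begin{lemma}\label{lem:slack}
For $a\in\cP$,
\begin{align}
\ev{a}{\bG}&=\int_0^\infty\min_{b\in\cP}\big\|(\xi+\Delta)^{-1/2}\big(a-(\xi+\Delta)b\big)\big\|_\omega^2\,d\xi\label{eq:var}\\
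&\ge\frac\pi2\int_\R\frac{\|(1-Q)e^{itH}a\|_\omega^2}{\sinh^2(\pi t)}\,dt.\label{eq:planch}
\end{align}
\end{lemma}
\begin{proof}
The minimum is attained at $b=(\xi+\bD)^{-1}a$ and equals $\ev{a}{(\xi+\Delta)^{-1}}-\ev{a}{(\xi+\bD)^{-1}}$. Since $H=-\log\Delta$, the formula $\log x=\int_0^\infty((1+\xi)^{-1}-(x+\xi)^{-1})\,d\xi$ gives \eqref{eq:var}.

As $\xi+\Delta\succeq\xi$, the integrand is at least $\xi\|(1-Q)(\xi+\Delta)^{-1}a\|_\omega^2$. Substituting $\xi=e^y$ bounds the integral below by $\int_\R\|\Phi(y)\|_\omega^2\,dy$, where
\[
\Phi(y)=(1-Q)\varphi(y+H)a,\qquad \varphi(x)=(1+e^{-x})^{-1}.
\]
The function $\Phi$ decays exponentially in both directions, because $(1-Q)a=0$. The Fourier transform of $\varphi'$ is $\pi t/\sinh(\pi t)$, so that of $\Phi$ is $-i\pi(1-Q)e^{itH}a/\sinh(\pi t)$. Plancherel's theorem gives \eqref{eq:planch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
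Since $\cL^{1/2}$ is a seminorm, \eqref{eq:CH} gives $\cL(e^{tA}a)\le C\cL(a)$ for $|t|\le2$. Apply Lemma~\ref{lem:norms} to Duhamel's formula
\[
e^{tH}a-e^{tA}a=\int_0^te^{(t-t')H}Be^{t'A}a\,dt' .
\]
This yields, for complex $t,t''$ of modulus at most $2$,
\begin{equation}\label{eq:duhamel}
\big\|e^{t''H}(e^{tH}a-e^{tA}a)^\circ\big\|_\omega^2\le C\cL(a).
\end{equation}

\emph{Upper bound.} Let $b_\xi=(\xi+e^{-A})^{-1}a$. Uniformly in $\xi\ge0$, the operator $N=(\xi+e^{-A})/(1+\xi)$ is bounded for the seminorm $\cL^{1/2}$ and has its spectrum in a compact subset of $(0,\infty)$. By Cayley--Hamilton, each block of $N^{-1}$ is a polynomial in the corresponding block of $N$, of degree less than $D$ and with bounded coefficients. Hence $\cL(b_\xi)\le C(1+\xi)^{-2}\cL(a)$.

Now apply \eqref{eq:var} to $a^\circ$ with the trial vector $b_\xi^\circ$. We have $a^\circ-(\xi+\Delta)b_\xi^\circ=(e^{-A}b_\xi-e^{-H}b_\xi)^\circ$ and $(\xi+\Delta)^{-1}\preceq e^H$. By \eqref{eq:duhamel} the integrand is at most $C\cL(b_\xi)$, and integrating over $\xi$ gives the bound.

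\emph{Lower bound.} We may assume $\cL(a)=1$. By \eqref{eq:duhamel}, the function $F(t)=(1-Q)e^{tH}a$ satisfies $\|F(t)\|_\omega\le C$ for $|t|\le2$. For $1\le j\le D$, Lemma~\ref{lem:norms} gives
\[
\|F^{(j)}(0)\|_\omega=\min_{b\in\cP}\|H^ja-b\|_\omega\ge c\|(1-\Pi)H^ja\|_2 .
\]
The identity $H^ja=A^ja+\sum_{i<j}H^{j-1-i}BA^ia$ gives
\[
\|BA^{j-1}a\|_2\le\|(1-\Pi)H^ja\|_2+C\sum_{i<j-1}\|BA^ia\|_2 .
\]
By induction on $j$, these two estimates imply $\max_{j\le D}\|F^{(j)}(0)\|_\omega\ge c$.

Pairing $F$ with a suitable unit vector produces a holomorphic function $f$ on $|t|<2$ with $|f|\le C$ and $\max_{j\le D}|f^{(j)}(0)|\ge c$. By Montel's theorem such functions form a compact family, and none of them vanishes on a segment. Thus $\int_0^1|f(it)|^2dt$ has a positive lower bound that is independent of $n$ and $a$. Inequality \eqref{eq:planch} completes the proof.
\end{proof}

\section{Feasibility proofs}\label{sec:feasibility}
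This section proves the lower bounds, by showing that incorrect Hamiltonians satisfy \eqref{eq:eeb}.

\subsection{General chains}
\begin{proof}[Proof of Theorem~\ref{thm:general} i)]
If $a\in\cP$ is a ladder operator, then so is $a^*$, with the opposite eigenvalue. Both are traceless and have zero leakage, hence zero slack. Testing $\bG+s\bH\succeq0$ on them forces $s=0$.

If there is no ladder operator, then $H$ vanishes on $\ker\cL$. Let $\gamma_n$ be the least nonzero eigenvalue of $\cL$, or $1$ if there is none. Removing the component of $a$ in $\ker\cL$ and applying Lemma~\ref{lem:norms} gives $|\ev{a}{H}|\le C\cL(a)/\gamma_n$. By Theorem~\ref{thm:comparison}, $\delta_\ell(n)\ge c\gamma_n>0$.

Let $\Sigma$ be the set of $z$ on the unit circle at which some mode has a nonzero eigenvalue. These are the points where appending the rows of $A(z)$ to $\cW(z)$ raises the rank, so $\Sigma$ is finite or cofinite. If it is cofinite or contains $1$, then $\delta_\ell(n)=0$ for all large $n$. Suppose that neither holds.

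Let $\varrho$ be the generic rank of $\cW(z)$, and let $\chi(z)$ be the $\varrho$-th elementary symmetric function of the eigenvalues of $\cW(z)^\dagger\cW(z)$. On the circle, $\chi$ is a nonzero Laurent polynomial. The nonzero eigenvalues are at least $c|\chi(z)|$ where $\chi(z)\neq0$, and at least $c$ at the finitely many zeros of $\chi$.

By simultaneous Dirichlet approximation, there is a sequence $n\to\infty$ along which $z_0^{n-1}\to1$ for every $z_0$ that lies in $\Sigma$ or is a zero of $\chi$ on the circle. Along this sequence, each such $z_0\ne1$ has $|z_0^n-1|\ge c$, so it is at distance at least $c/n$ from every $n$-th root of unity. For these $n$ there is no ladder operator and $\gamma_n\ge n^{-C}$.
\end{proof}

For real Hamiltonians it is enough to control odd operators.

\begin{prop}\label{prop:odd}
Let $e$ be real, let $\cN=\ker H\cap\cA_{\ell+1}$, and let $K\ge1$. Suppose that $\dist_2(a,\cN)^2\le K\cL(a)$ for every odd $a\in\cA_{\ell+1}$. Then $\bG+s\bH\succeq0$ whenever $|s|\le c/K$.
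\end{prop}
\begin{proof}
Split $a=a_++a_-$ into its even and odd parts. Operators of opposite parity are tracially orthogonal, so $\cL(a)=\cL(a_+)+\cL(a_-)$. Subtracting from $a_-$ its projection onto $\cN$, which is odd, changes neither $\cL(a)$ nor $\ev{a}{H}$. We may therefore assume $\|a_-\|_2^2\le K\cL(a)$.

The operator $Aa_+$ is odd and orthogonal to $\cN$. By \eqref{eq:CH},
\[
\|Ha_+\|_2^2=\|Aa_+\|_2^2+\|Ba_+\|_2^2\le K\cL(Aa_+)+\cL(a_+)\le CK\cL(a).
\]
Lemmas~\ref{lem:norms} and~\ref{lem:balanced} now give
\[
|\ev{a}{H}|\le\tfrac12\|Ha_+\|_\omega^2+2\|a_-^\circ\|_\omega\|Ha_+\|_\omega+\tfrac12\|Ha_-\|_\omega^2\le CK\cL(a).
\]
The claim follows from Theorem~\ref{thm:comparison}.
\end{proof}

Transposition preserves each momentum block, so the hypothesis can be checked block by block.

\begin{proof}[Proof of Theorem~\ref{thm:general} ii)]
For every $z$ on the circle, $\cW(z)$ is injective on odd vectors. By compactness, Proposition~\ref{prop:odd} applies with $K=C$.
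\end{proof}

\subsection{Modes of the XYZ chain}
For the rest of this section $h$ is given by \eqref{eq:xyz}. Write $\sigma^0,\dots,\sigma^3$ for $1,X,Y,Z$, and add the labels as elements of the Klein four-group. A string $\sigma^{s_0}\otimes\dots\otimes\sigma^{s_p}$ of length $p+1$ is determined by its \emph{type} $\theta=s_0+\dots+s_p$ and its \emph{word} $w=w_1\cdots w_p$, where $w_i=s_0+\dots+s_{i-1}$.

Let $g_i^k=\sigma_{i-1}^k\sigma_i^k$. Multiplication by $g_i^k$ preserves the type and adds $k$ to $w_i$. Up to a phase, the string with type $0$ and word $w$ is
\[
T_w=g_1^{w_1}g_2^{w_2}\cdots g_p^{w_p}.
\]
Terms on the same bond commute, and $g_i^1g_i^2g_i^3=-1$. Terms on adjacent bonds anticommute exactly when their labels are distinct and nonzero.

A word is \emph{proper} if its letters are nonzero and adjacent letters differ. Put
\[
J_w=\prod_iJ_{w_i},\qquad S_p=\sum_{w\text{ proper},\ |w|=p}J_wT_w .
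\]
When $J_1J_2J_3\neq0$ and $w$ has no zero letter, let $\hat v(w)$ be the coefficient of $J_wT_w$ in $v$. For $v\in V_{p+1}$ with $p\ge1$, and a proper word of $p+1$ letters, only growth at the left and right ends contributes, and we get
\begin{equation}\label{eq:shift}
\tfrac12\widehat{H(z)v}(w_1\cdots w_{p+1})=z\,\hat v(w_2\cdots w_{p+1})-\hat v(w_1\cdots w_p).
\end{equation}
A proper word grows only into proper words. So if $v$ has top part $S_p$, then the part of $H(z)v$ of length $p+2$ is $2(z-1)S_{p+1}$.

\begin{lemma}\label{lem:top}
Let $|z|=1$, let $v$ have length $p+1\ge2$, and suppose that $H(z)v\in V_{p+1}$.
\begin{enumerate}[i)]
\item If $J_1J_2J_3\ne0$, then $z=1$ and the top part of $v$ is a multiple of $S_p$.
\item If $J_1J_2\ne0$ and $J_3=0$, then every string in the top part of $v$ has the form $\sigma^kZ\cdots Z\sigma^{k'}$ with $k,k'\in\{1,2\}$.
\end{enumerate}
\end{lemma}
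\begin{proof}
Let $\Gamma=\{k\in\{1,2,3\}:J_k\ne0\}$. Take a string in the top part, with word $w$ and type $\theta$. For $k\in\Gamma$ with $\theta+k\ne w_p$, its commutator with $g_{p+1}^k$ is a string of length $p+2$, whose word is $w$ followed by $w_{p+1}=\theta+k$. This string must cancel in $H(z)v$. Its only other possible source is leftward growth of the string with type $\theta$ and word $w_2\cdots w_{p+1}$. That requires $w_1\in\Gamma$ and $w_2\notin\{0,w_1\}$, and the shifted string must occur in $v$.

Iterating, we find that every continuation of $w$ obtained in this way is proper and has all its letters in $\Gamma$. Each $k\in\Gamma$ can be used within two steps, so $\theta+\Gamma=\Gamma$. In case ii) this means $\theta\in\{0,3\}$ with $w$ alternating between $1$ and $2$, which is the claim.

In case i) it means that $\theta=0$ and $w$ is proper. The right side of \eqref{eq:shift} vanishes for all proper words. Any proper word can be shifted into any other, so all proper words of $p$ letters occur in $v$. Words of periods two and three give $z^2=z^3=1$. Hence $z=1$, and $\hat v$ is constant on these words.
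\end{proof}

\begin{lemma}\label{lem:noladder}
Let $J_1J_2J_3\ne0$ and $p\ge1$.
\begin{enumerate}[i)]
\item For $v\in V_p$, the part of $H(1)v$ of length $p+1$ is not a nonzero multiple of $S_p$.
\item A mode of length at least $2$ has $z=1$ and eigenvalue $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) For $p=1$, that part contains only strings of nonzero type. For $p\ge2$, \eqref{eq:shift} shows that the values of $\widehat{H(1)v}$ on the two $p$-letter words $1212\cdots$ and $2121\cdots$ sum to zero.

ii) By Lemma~\ref{lem:top}, $z=1$. Suppose that $v$ has length $p+1$ and that $H(1)v=\nu v$ with $\nu\ne0$. Then $H(1)v^\tp=-\nu v^\tp$. Both top parts are multiples of $S_p$, and transposition is an involution, so they agree up to a sign. For the appropriate sign, $v\mp v^\tp\in V_p$, while its image $\nu(v\pm v^\tp)$ has a nonzero multiple of $S_p$ as its top part. This contradicts i).
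\end{proof}

For vectors of length one, direct computation shows that the part of $H(z)Z$ of length two is
\begin{equation}\label{eq:onesite}
2i\big((J_2-zJ_1)\,X\otimes Y+(zJ_2-J_1)\,Y\otimes X\big).
\end{equation}
Cyclic permutation gives the expressions for $X$ and $Y$. The three expressions have different types, so they cannot cancel one another.

Call $v\in V$ a \emph{charge} if $H(1)v=0$. We use two published results, both for $J_1J_2J_3\neq0$.
\begin{itemize}
\item If $\eta=0$, there is a charge of every length $r\ge2$ \cite{Lus76,NF20}.
\item If $\eta(J_1-J_2)\ne0$, there is no charge of length $r\ge3$ \cite{Shi19}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:xyz} i)]
A mode of length one is an eigenvector of $[\eta Z,\cdot\,]$, so it is a multiple of $Z$ or of $X\pm iY$. By \eqref{eq:onesite}, the latter would require $J_1=zJ_3=J_2$, which is excluded. A longer mode is a charge by Lemma~\ref{lem:noladder}, and so has length two. By Lemma~\ref{lem:top}, it differs from a multiple of the charge $S_1+\eta Z$ by a charge in $V_1$, that is, by a multiple of $Z$. All modes are therefore even, and Theorem~\ref{thm:general} ii) applies.
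\end{proof}

\subsection{Odd charges have no conserved current}
At zero field there are odd charges, and we need to know how quickly their leakage grows with the momentum. In the next lemma, $\dot H=dH/dz$. The vector $\dot H(z_0)v$ is the current of $v$, and $H(z_0)v'$ is a total time derivative.

\begin{lemma}\label{lem:current}
Let $\eta=0$, $J_1J_2J_3\ne0$ and $z_0=\pm1$. Let $v,v'\in V$, with $v$ odd, and put $u=\dot H(z_0)v+H(z_0)v'$. If $H(z_0)v=0$ and $H(z_0)u=0$, then $v=0$.
\end{lemma}
\begin{proof}
Suppose that $v\ne0$. At zero field $H(z)$ preserves types, so we may assume that $v$, $v'$ and $u$ have a single type $\theta$.

First let $\theta\ne0$. By Lemma~\ref{lem:top}, $H(z_0)$ lengthens every vector of this type that has length at least two. Thus $v,u\in V_1$. Then $H(z_0)v'\in V_2$, which forces $v'\in V_1$. So $v'$ is a multiple of $v$, and $u=\dot H(z_0)v$. By \eqref{eq:onesite} this vector has length two, a contradiction.

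Now let $\theta=0$. Then $v$ has length at least two, so $z_0=1$ and we may normalize the top part of $v$ to be $S_p$. Since $S_1$ is even, $p\ge2$.

\emph{Step 1: we may assume $v'\in V_p$.} Subtract charges of type $0$ from $v'$ until it vanishes or its top part is no longer a multiple of any $S_{p'}$. This does not change $u$. Suppose that $v'$ then has length $p'+1\ge p+1$. By Lemma~\ref{lem:top}, $H(1)v'$ has a nonzero part of length $p'+2$. The vectors $u$ and $\dot H(1)v$ lie in $V_{p'+2}$, and their parts of length $p'+2$ are multiples of $S_{p'+1}$, possibly zero. This contradicts Lemma~\ref{lem:noladder} i). Hence $v'\in V_p$, and $u$ has top part $2S_{p+1}$.

\emph{Step 2: words with one repeated letter.} Let $\Omega$ be the two-sided sequence $\cdots2\,1\,2\,1\,1\,2\,1\,2\cdots$, indexed so that $\Omega_0=\Omega_1=1$. Write $\Omega[i,j]=\Omega_i\cdots\Omega_j$ and $\kappa=J_2J_3/J_1$. Let $y\in V_{p+1}$ have top part $\gamma S_p$. We claim that, for $2-p\le i\le0$ and $j=i+p-1$,
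\begin{equation}\label{eq:hole}
\tfrac12\widehat{H(z)y}(\Omega[i,j])=\one_{i<0}\,z\,\hat y(\Omega[i+1,j])-\one_{j>1}\,\hat y(\Omega[i,j-1])+\gamma\kappa\,(\one_{j=1}-\one_{i=0}).
\end{equation}
The first two terms come from growth at the ends, which cannot create the repetition. Every other contribution changes one letter of a proper word of $p$ letters, and that letter must be at position $0$ or $1$.

Consider position $0$. If $i<0$, its neighbours are $2$ and $1$, so the old letter is $3$ and the acting term is $J_2g^2$. This term anticommutes only with the factor on its right, and $g^2g^3=-g^1$. The contribution is $-\gamma\kappa$. If $i=0$, the old letter can be $2$ or $3$, and the contribution is $-2\gamma\kappa$. At position $1$ the acting term anticommutes with the factor on its left, so the sign is reversed. The contribution is $\gamma\kappa$ if $j>1$, and $2\gamma\kappa$ if $j=1$. This proves \eqref{eq:hole}.

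\emph{Step 3: two evaluations of the same sum.} Take $y=v+(z-1)v'$, so that $\gamma=1$ and $H(z)y=(z-1)u+O(|z-1|^2)$. Multiply \eqref{eq:hole} by $z^i$ and sum over $i$. The growth terms telescope, and the right side becomes $\kappa(z^{2-p}-1)$. Differentiating at $z=1$ gives
\begin{equation}\label{eq:sum}
\tfrac12\sum_{i=2-p}^0\hat u(\Omega[i,i+p-1])=-(p-2)\kappa .
\end{equation}
Next apply \eqref{eq:hole} to the charge $u$, with $p+1$ in place of $p$, $\gamma=2$ and $z=1$. The left side vanishes. The equation for $i=0$ gives $\hat u(\Omega[0,p-1])=-2\kappa$. The equations for $2-p\le i<0$ show that all $p-1$ terms of the sum in \eqref{eq:sum} are equal. The left side of \eqref{eq:sum} is therefore $-(p-1)\kappa$. Since $\kappa\ne0$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:xyz} ii)]
Let $\eta=0$. By Lemma~\ref{lem:noladder} and \eqref{eq:onesite}, modes occur only at $z=\pm1$, and they have eigenvalue zero. We claim that
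\begin{equation}\label{eq:firstorder}
\|\cW(z)v\|\ge c\,|z^2-1|\,\|v\|_2\qquad\text{for $|z|=1$ and odd $v\in V_{\ell+1}$.}
\end{equation}
If not, there are $z_k\to z_0$ with $z_k\ne\pm1$, and odd unit vectors $v_k\to v$, such that $\cW(z_k)v_k=o(|z_k^2-1|)$. Then $\cW(z_0)v=0$, so $z_0=\pm1$ and $H(z_0)v=0$. Dividing by $z_k-z_0$ shows that $\dot\cW(z_0)v$ lies in the range of $\cW(z_0)$. Hence there is $v'\in V_{\ell+1}$ such that $v(z)=v+(z-z_0)v'$ satisfies $\cW(z)v(z)=O(|z-z_0|^2)$.

The same bound then holds for $B(z)v(z)$ and for $\cW(z)A(z)v(z)$. With $u$ as in Lemma~\ref{lem:current}, we have $H(z)v(z)=(z-z_0)u+O(|z-z_0|^2)$. It follows that $u\in V_{\ell+1}$ and $\cW(z_0)u=0$, so $H(z_0)u=0$. This contradicts Lemma~\ref{lem:current} and proves \eqref{eq:firstorder}.

Every $n$-th root of unity other than $\pm1$ has $|z^2-1|\ge c/n$. The blocks at $z=\pm1$ are fixed matrices whose kernels are annihilated by $H(z)$. Thus Proposition~\ref{prop:odd} applies with $K=Cn^2$.
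\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo} ii)]
The map $M=[\sum_xZ_x,\cdot\,]$ is selfadjoint for both inner products. It commutes with $H$ and $\Pi$, and acts by the same matrix in every block. We have $\ker\cW(z)\subset\ker H(z)$, as in the preceding proof.

Suppose that an eigenvector of $M$ with nonzero eigenvalue lies in $\ker\cW(z)$. If it has length one, it is a multiple of $X\pm iY$, which \eqref{eq:onesite} excludes because $J_1\ne\pm J_3$. Otherwise some $S_p$ is an eigenvector of $M$ with the same eigenvalue. This is also impossible: transposition reverses the sign of $M$, and Lemma~\ref{lem:top} applied to the transposed vector gives $S_p^\tp=\pm S_p$.

By compactness, $\cL(a)\ge c\|a'\|_2^2$, where $a'$ is the component of $a$ in the range of $M$. Hence $|\ev{a}{M}|\le C\|a'\|_2^2\le C\ev{a}{\bG}$. So $h+s\sum_xZ_x$ satisfies \eqref{eq:eeb} for $|s|\le c$.
\end{proof}

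\subsection{The XX chain}\label{sec:xx}
Let $J_1=J_2\ne0$ and $J_3=\eta=0$. In terms of Jordan--Wigner fermions $\psi_x$ on $\mathbb Z$, the Hamiltonian is $J\sum_x(\psi_x^*\psi_{x+1}+\psi_{x+1}^*\psi_x)$ for some $J\ne0$. The operator $Z$ and the strings in Lemma~\ref{lem:top} ii) span the traceless fermion bilinears. Consider the formal sums
\[
u_r=\sum_xz^x\big(\psi_x^*\psi_{x+r}-\tfrac12\one_{r=0}\big)\quad(r\in\mathbb Z),\qquad y_r=\sum_xz^x\psi_x\psi_{x+r}\quad(r\ge0).
\]
Here $y_0=0$, and
\[
Hu_r=J(z-1)(u_{r+1}-z^{-1}u_{r-1}),\qquad Hy_r=-J(z+1)(y_{r+1}+z^{-1}y_{r-1})\quad(r\ge1).
\]
Pairs of creation operators obey the second formula with the opposite sign.

Accordingly, $V$ is the orthogonal sum of a hopping sector, a pairing sector and the span of all remaining strings. Each summand is preserved by $H(z)$, by $\Pi$ and by transposition. On the hopping sector $H(z)=(z-1)\tilde H(z)$, and on the pairing sector $H(z)=(z+1)\tilde H(z)$. In both cases $\tilde H(z)$ is a Laurent polynomial which, for $|z|=1$, increases the length of every nonzero vector by exactly one.

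\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:xyz} iii)]
By Lemma~\ref{lem:top} ii) and \eqref{eq:onesite}, the third summand contains no mode. So $\|\cW(z)v\|\ge c\|v\|_2$ there.

On the other two summands, define $\tilde A$ and $\tilde B$ from $\tilde H$ in the same way as $A$ and $B$ from $H$. A nonzero odd vector $v$ in either summand has length at least two. Hence $\tilde B(z)\tilde A(z)^jv\ne0$ for some $j\le\ell-1$. Since $BA^j=(z\mp1)^{j+1}\tilde B\tilde A^j$, compactness gives $\|\cW(z)v\|\ge c|z\mp1|^\ell\|v\|_2$.

At an $n$-th root of unity, either $|z\mp1|\ge c/n$, or $z=\pm1$ and $H(z)$ vanishes on the summand in question. Proposition~\ref{prop:odd} therefore applies with $K=Cn^{2\ell}$.
\end{proof}

\section{Convergence proofs}\label{sec:convergence}
\subsection{Slow operators determine the temperature}
\begin{prop}\label{prop:thermometer}
Let $d\ge2$. Let $a$ be hermitian, with $\omega(a)=0$ and $H^ja\in\cA_{\ell+1}$ for $0\le j<d$. Suppose that $\|H^2a\|_\omega\le\|Ha\|_\omega$. If $\bG+s\bH\succeq-\mu$ with $\mu\ge0$, then
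\[
|s|\,\|Ha\|_2^2\le C\big(\|H^da\|_2^2+\mu\|a\|_2^2\big).
\]
\end{prop}
\begin{proof}
Put $b_\pm=a\pm Ha$. Then
\[
\ev{b_\pm}{H}=\ev{a}{H}\pm2\|Ha\|_\omega^2+\ev{Ha}{H}.
\]
The operator $Ha$ is antihermitian. By Lemma~\ref{lem:balanced}, the first and last terms both lie in $[0,\frac12\|Ha\|_\omega^2]$. Thus $\pm\ev{b_\pm}{H}\ge\|Ha\|_\omega^2$.

We have $BA^ja=0$ for $j<d-1$, while $BA^{d-1}a=(1-\Pi)H^da$ and $A^da=\Pi H^da$. So $\cL(a)\le C\|H^da\|_2^2$. Since $Ha=Aa$, Theorem~\ref{thm:comparison} and \eqref{eq:CH} give $\ev{b_\pm}{\bG}\le C\|H^da\|_2^2$.

Test the hypothesis on $b_-$ if $s>0$ and on $b_+$ if $s<0$, and convert the norms by Lemma~\ref{lem:norms}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general} iii) and of the upper bounds in Theorem~\ref{thm:xyz}]
Let $\zeta=e^{2\pi i/n}$ and $\jmath=[e,\tau(e)]$, so that $He_z=(z-1)\jmath_z$. The operator $\jmath_z$ is represented by a Laurent polynomial $\jmath(z)\in V_3$. The hypothesis of Theorem~\ref{thm:general} iii) says that $\jmath(1)\ne0$ and $H(1)\jmath(1)=0$. The hermitian operator $a=e_\zeta+e_{\bar\zeta}$ has $\omega(a)=0$ by translation invariance, and
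\[
\|a\|_2\le C,\qquad\|Ha\|_2\ge cn^{-1},\qquad\|H^2a\|_2\le Cn^{-2}.
\]
Also $Ha\in\cA_3\subset\cA_{\ell+1}$. Proposition~\ref{prop:thermometer} with $d=2$ gives
\begin{equation}\label{eq:scale}
\bG+s\bH\succeq-\mu\quad\Longrightarrow\quad|s|\le C(n^{-2}+n^2\mu).
\end{equation}
Setting $\mu=0$ proves Theorem~\ref{thm:general} iii).

For the chain \eqref{eq:xyz} at zero field, $e=S_1$ and $\jmath=2S_2\ne0$. To check that $S_2$ is a charge, note first that the growth terms cancel at $z=1$ by \eqref{eq:shift}. The two inner bonds send $J_kJ_{k'}T_{kk'}$ to
\[
2\big(J_k^2J_{k'}T_{k'}-J_kJ_{k'}^2T_k\big)+2J_1J_2J_3\big(T_{kk}-T_{k'k'}\big).
\]
This expression is antisymmetric in $k$ and $k'$, so its sum over $k\ne k'$ vanishes. Hence \eqref{eq:scale} holds at zero field. If $J_1=J_2$, the field term commutes with the zero-field operators $a$ and $Ha$, so the same $a$ works for every $\eta$.

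For the XX chain take $a=Z_\zeta+Z_{\bar\zeta}$. By Section~\ref{sec:xx}, $H^ja\in\cA_{j+1}$ and $\|H^ja\|_2=\Theta(n^{-j})$. Proposition~\ref{prop:thermometer} with $d=\ell+1$ gives $\delta_\ell(n)\le Cn^{-2\ell}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:algo} i)}
The lower bound follows from Theorem~\ref{thm:xyz} ii). For the upper bound, let $\lambda'$ satisfy \eqref{eq:noisy} and put $q=h'-h$. For $y\in\cA_2$, write $\bM_y=Q[y,\cdot\,]Q$. The operator norm on $\cA_{\ell+1}$ is at most $C\sqrt n\,\|\cdot\|_2$, so Lemma~\ref{lem:norms} gives $\|\bM_y\|\le Cn\|y\|_2$.

\emph{The difference $q$ is almost conserved.} We have $Hq\in\cP$ and $\bM_q1=0$. Therefore
\[
2\ev{q}{H}=\omega([q,[h,q]])=\langle1|\bM_q-\bM_q^\dagger|Hq\rangle\le2\mu\|Hq\|_\omega .
\]
By Lemma~\ref{lem:balanced}, the Cauchy--Schwarz inequality and the bound $x\coth(x/2)\le3+x^2$,
\[
\|Hq\|_\omega^4\le\ev{q}{H}\big(3\|Hq\|_\omega^2+\|H^2q\|_\omega^2\big)\le C\mu\|Hq\|_\omega^3 .
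\]
Thus $\|Hq\|_2\le C\mu$.

\emph{It is close to a conserved operator.} By Lemma~\ref{lem:top}, \eqref{eq:onesite} and the assumption on the couplings, $H(z)$ is injective on $V_2$ for $z\ne1$. Its Gram determinant is a Laurent polynomial, so its least singular value is at least $n^{-C}$ at every $n$-th root of unity other than $1$. At $z=1$ its kernel in $V_2$ is spanned by $S_1$, together with $X,Y,Z$ if the couplings are equal. Hence
\[
q=sh+\sum_x\vec f\cdot\vec\sigma_x+q',\qquad\|q'\|_2\le n^C\mu ,
\]
with $s\in\R$ and $\vec f\in\R^3$, where $\vec f=0$ unless the couplings are equal.

\emph{The field and the scale error are small.} If $\vec f\ne0$, let $a$ be the total spin lowering operator about the axis $\vec f$. It commutes with $h$, so $\ev{a}{\bG+s\bH}=0$. Moreover $[\sum_x\vec f\cdot\vec\sigma_x,a]=-2|\vec f|a$. Testing \eqref{eq:noisy} on $a$ gives $|\vec f|\le n^C\mu$.

In all cases, then, $\bG+s\bH\succeq-n^C\mu$. By \eqref{eq:scale},
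\[
\|\lambda'-\lambda\|_\infty\le Cn^{-2}+n^C\big(1+\|\lambda'-\lambda\|_\infty\big)\eps_0 .
\]
If $\eps_0\le n^{-C-2}$, the last term can be absorbed, which gives $\|\lambda'-\lambda\|_\infty=O(n^{-2})$. \qed

\appendix
\section{Thermal and tracial norms}\label{app:norms}
We derive Lemma~\ref{lem:norms} from two known properties of chains.

\begin{enumerate}[(a)]
\item \emph{Locality in complex time} \cite{Ara69}. If $u$ is supported on $r$ consecutive sites and $|t|\le T$, then $e^{tH}u=\sum_{i\ge0}u_i$, where $u_i$ is supported within distance $i$ of these sites and $\|u_i\|\le\|u\|\,C^{r+i}/i!$. The proof counts nested commutators. It uses only that $r$ consecutive sites contain at most $r$ bonds and meet at most two others, so it applies to rings as well as to open chains.
\item \emph{Clustering on open chains} \cite[Section 6]{BCP22}. For a translation-invariant finite-range interaction, let $\omega_o$ be the Gibbs state of a finite interval. If $u$ and $u'$ are supported on opposite sides of a gap of $d$ sites, then $|\omega_o(uu')-\omega_o(u)\omega_o(u')|\le C\|u\|\|u'\|e^{-cd}$, uniformly in the interval.
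\end{enumerate}

Call $y$ \emph{quasi-local at $x$} if $\|y\|\le C$ and, for each $i$, it is within $C2^{-i}$ in operator norm of an operator supported within distance $i$ of $x$.

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
\emph{Clustering on the ring.} Let $y$ and $y'$ be quasi-local at sites a distance $d$ apart. We claim that
\begin{equation}\label{eq:cluster}
|\omega(yy')-\omega(y)\omega(y')|\le Ce^{-cd}.
\end{equation}
We may truncate both operators at radius $d/4$. Remove the bond term $e'$ in the middle of the longer arc between the two sites. This leaves an open chain with Hamiltonian $h_o$ and Gibbs state $\omega_o$.

The operator $R(t)=e^{-th}e^{th_o}$ solves $R'(t)=-R(t)\,e^{-th_o}e'e^{th_o}$. By (a), $R=R(1/2)$ is quasi-local at the cut and has a bounded inverse. Moreover
\[
\omega(u)=\omega_o(R^*uR)/\omega_o(R^*R).
\]
Truncate $R$ at radius $\vartheta d$, for a small constant $\vartheta$, so that it commutes with $y$ and $y'$. Expand the truncated $R^*R$ into at most $C\,16^{\vartheta d}$ products of a Pauli string at each end of the open chain. Applying (b) at both ends gives $\omega(u)=\omega_o(u)+O(e^{-cd})$ for $u\in\{y,y',yy'\}$, provided $\vartheta$ is small enough. One more application of (b) proves \eqref{eq:cluster}.

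\emph{Upper bound.} Let $P$ range over the Pauli strings in $\cA_r$, and suppose that each $y_P$ is quasi-local at a site of $P$. By \eqref{eq:cluster}, the Gram matrix of the vectors $y_P^\circ$ has bounded absolute row sums. Hence
\begin{equation}\label{eq:bessel}
\Big\|\sum_Pa_Py_P^\circ\Big\|_\omega^2\le C\sum_P|a_P|^2 .
\end{equation}
By (a) we may take $y_P=e^{tH}P$, which proves the second inequality of the lemma.

\emph{Lower bound.} We construct a dual family, adapting the local witnesses of \cite{BLMT24,AFFS24}. For each $P$, choose a single-site Pauli operator $\sigma$ that anticommutes with it. Let $I$ be the set of $2r-1$ sites centred on $\sigma$, and let $\rho_I$ be the marginal of $\rho$ on $I$.

By (a), $P'\rho P'\preceq C\rho$ for every Pauli string $P'$ on $I$. Averaging over $P'$ and tracing out the other sites gives $\rho_I\succeq c$. Therefore $b=2^{-|I|-1}P\sigma\rho_I^{-1}$ has bounded norm. Define $y_P$ by
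\[
y_P^*=(\rho^{-1}b\rho)\,\sigma-\rho^{-1}\sigma b\rho .
\]
It is quasi-local by (a). For $a\in\C1\oplus\cA_r$, the commutator $[\sigma,a]$ is supported in $I$, so
\[
\langle y_P|a\rangle=\omega([\sigma,a]\,b)=\tfrac12\tr([\sigma,a]P\sigma)=\tr(aP).
\]
Taking $a=1$ shows that $y_P=y_P^\circ$. For $a=\sum_Pa_PP$, inequality \eqref{eq:bessel} now gives
\[
\|a\|_2^2=\Big\langle\sum_Pa_Py_P\,\Big|\,a^\circ\Big\rangle\le C\|a\|_2\|a^\circ\|_\omega .\qedhere
\]
\end{proof}

\end{document}
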